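# How much faster than SGD can Lookahead be? Sharp bounds in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwala recently proved that Lookahead (LA) with an even sync time can converge strictly faster than optimally tuned SGD in high-dimensional linear regression. That result leaves the size of the gain open. In the same model, we bound the speedup for every sync time $S$, with constants that are sharp as the noise strength $\gamma=1/B-1/D$ tends to zero. For odd $S$ the speedup is below $2$. For even $S$ the sharp bound is $1+(1-(1+4\gamma)^{-S})^{-1/2}$, which grows like $\sqrt{B/(4S)}$ when $S\ll B\ll D$. We then give an explicit tuning whose speedup is at least $2-O(\bar\kappa^{-1/5})$ on every spectrum and at every batch size, where $\bar\kappa$ is the ratio of the mean eigenvalue to the smallest. Finally, when noise dominates, we show for every $S\ge2$ that LA beats SGD exactly when the spectrum is not isotropic, and only with an outer learning rate in $(1,2)$.

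## 1 Introduction

A two-phase optimizer runs an inner optimizer for $S$ steps and passes the resulting displacement to an outer optimizer. DiLoCo [1] made this design popular for distributed training, and it has proved useful even with a single worker [2]. The simplest example is Lookahead [3], whose outer step multiplies the displacement by an outer learning rate $\nu$.

Agarwala [4] derived the second-moment dynamics of LA in high-dimensional linear regression. Theorem 1 of that paper shows that, for even $S$ and under non-degeneracy assumptions, some $\nu>1$ gives a better infinite-time rate than SGD at its best learning rate. The proof differentiates at $\nu=1$, so it gives the sign of the effect but not its size. On the basis of single-cycle numerics, the paper conjectures that the gains are modest and bounded.

Related work treats neighbouring questions. Khaled et al. [5] prove worst-case guarantees under bounded variance, and these favour $\nu\ge1$. Sharma et al. [6] give an exact mean-square stability criterion which allows outer momentum. Topollai et al. [7] analyze restarts of that momentum in a deterministic model. To our knowledge, no earlier work determines the ratio between the tuned rates of LA and SGD.

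In this work we study that ratio over all learning rates and all sync times. Our results are as follows.

- We find the largest possible speedup for each $S$. The infinite-time version of the bounded-gain conjecture is true for odd $S$ and false for even $S$ (Theorem 1).
- On every spectrum with large average condition number, an explicit tuning nearly doubles the rate of tuned SGD, uniformly in the batch size (Theorem 2).
- We extend the strict improvement of [4] to odd $S$ under conditions that cover the whole noise-dominated regime. An example shows that some condition is needed (Theorem 3).

The upper bounds rest on one observation. The $S$-th root is operator monotone, so a matrix inequality for a cycle of LA yields a matrix inequality for a single step of SGD.

## 2 Lookahead in high-dimensional linear regression

We use the model of [4], which builds on [8, 9]. There are $D$ data points and the batch size is $B<D$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ contain the nonzero eigenvalues of the empirical NTK, and write

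$$
\boldsymbol\lambda=\Lambda\mathbf 1,\qquad L=\max_i\lambda_i,\qquad \mu=\min_i\lambda_i,\qquad \bar\lambda=\frac{\operatorname{tr}\Lambda}{n},\qquad \bar\kappa=\frac{\bar\lambda}{\mu},\qquad \gamma=\frac1B-\frac1D .
$$

The spectrum is *isotropic* if $L=\mu$.

In the high-dimensional limit, a step of SGD with learning rate $\eta$ multiplies the vector of normalized second moments by

$$
T=T(\eta)=Q^2+\gamma\eta^2\boldsymbol\lambda\boldsymbol\lambda^\top,\qquad Q=I-\eta\Lambda=\operatorname{diag}(q_i).
$$

A cycle of LA takes $S\ge2$ such steps and then multiplies the total displacement by $\nu>0$. Its transition matrix [4] is

$$
\hat T=\big[(1-\nu)I+\nu Q^S\big]^2+\nu^2\big(T^S-Q^{2S}\big). \tag{1}
$$

Like Theorem 1 of [4], our theorems concern the spectral radius $\rho$ of this matrix.

Let $\eta_*$ minimize $\rho(T(\eta))$, and let $\rho_*\in(0,1)$ be the minimum. Define

$$
\sigma=\rho(\hat T)^{1/2},\qquad \sigma_*=\rho_*^{S/2},\qquad \Gamma=\frac{\log\sigma}{\log\sigma_*}.
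$$

Thus $\sigma$ and $\sigma_*$ are the contraction factors of LA and of tuned SGD over $S$ gradient evaluations. We call $\Gamma$ the *speedup*, and we say that $(\nu,\eta)$ *wins* if $\Gamma>1$.

## 3 The speedup of Lookahead

### 3.1 The largest possible speedup

How large can $\Gamma$ be? The answer depends on the parity of $S$. Define

$$
C_S=\begin{cases}
1+\big(1-(1+4\gamma)^{-S}\big)^{-1/2}, & S\text{ even},\\[6pt]
\displaystyle\max_{0\le p\le1,\ p^2\le t\le1}\ \frac{(1+p^S)(1+2p+t)}{(1+p)(1+2p^S+t^S)}, & S\text{ odd},
\end{cases}
\qquad
G_S=\max_{0\le t\le1}\frac{1+t}{1+t^S}.
$$

We have $G_2=(1+\sqrt2)/2$ and $G_3=4/3$, and $G_S$ increases to $2$. For odd $S$, taking $p=0$ gives $G_S\le C_S$. Also $C_S<2$ for odd $S$, because $(1+2p+t)/(1+p)\le2$ and the remaining factor is at most $1$, and the two equalities cannot hold together.

**Theorem 1.** *For every spectrum, every $\gamma>0$, every $S\ge2$ and all $\nu,\eta>0$:*

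*(a) $\Gamma\le C_S$.*

*(b) If $\eta L\le1$, then $\Gamma\le\min\{G_S,\ 2-(1-\eta L)^{S-1}\}$.*

*(c) If $S$ is odd or $\eta L\le1$, then*

$$
\sigma^{-1}-1\le2\,(\sigma_*^{-1}-1). \tag{2}
$$

*The constants $C_S$ and $G_S$ are sharp. For each $S$, as $\gamma\to0$, the supremum of $\Gamma$ over spectra and learning rates is $(1-o(1))C_S$. Under the constraint $\eta L\le1$ it is $(1-o(1))G_S$.*

The bounds are proved in Appendix A and their sharpness in Appendix B.1. The extremal spectra need at most $2+1/\gamma$ eigenvalues, so for large $D$ they fit in the model whenever $B\le D/3$.

For even $S$ and $\gamma S\ll1$ we have $C_S\sim1/(2\sqrt{\gamma S})$. This large gain comes from a resonance. A mode with $q_i$ near $-1$ almost returns to its starting point after an even number of steps. The outer optimizer sees it as a slow mode, so a large $\nu$ is stable until the noise in that mode takes over. By Theorem 1, any speedup of $2$ or more needs both even $S$ and $\eta L>1$.

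### 3.2 Lookahead nearly doubles the rate on ill-conditioned spectra

The resonance requires a special spectrum. A speedup close to $2$ requires only that $\bar\kappa$ be large. Define

$$
\delta=1-\sqrt{\rho_*},\qquad n_S=\sum_{i=1}^n\min\{1,S\eta_*\lambda_i\},\qquad \epsilon=\Big(\frac{1+\gamma n_S}{S}\Big)^{1/4}.
$$

Here $n_S\le n$ is the effective number of modes that SGD learns in one cycle.

**Theorem 2.** *Consider any spectrum, any $\gamma>0$, and any $S\ge2$ with $\epsilon<1$. Set*

$$
a=1-(1-\epsilon)^2\delta,\qquad \eta=(1-\epsilon)\eta_*,\qquad \nu=\frac{2}{2-(1-\epsilon)a^S}.
$$

*Then*

$$
\sigma^{-1}-1\ge\frac{2}{1+\epsilon}\,(a^{-S}-1),\qquad\text{and}\qquad\Gamma\ge2-6\epsilon-3S\delta. \tag{3}
$$

*In particular, if $E=S/(1+\gamma n)>1$, then*

$$
\Gamma\ge2-6E^{-1/4}-6E/\bar\kappa. \tag{4}
$$

The proof is in Appendix B.2. Since $\sigma_*=(1-\delta)^S$, the first bound in (3) matches (2) when $\epsilon$ is set to zero.

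For a full-rank NTK we have $1+\gamma n=D/B$, so $E$ is the number of epochs per cycle. Taking $E$ of order $\bar\kappa^{4/5}$ gives $\Gamma\ge2-O(\bar\kappa^{-1/5})$, with an absolute constant and for either parity of $S$. Hence, for every spectrum and batch size,

$$
2-O(\bar\kappa^{-1/5})\ \le\ \sup_{S\text{ odd},\,\nu,\,\eta}\Gamma\ \le\ 2 .
$$

For a decaying spectrum the cycle need not grow with the dimension. If $\lambda_i=i^{-\alpha}$ with $\alpha>1$, then $\eta_*<2$, $n_S=O_\alpha(S^{1/\alpha})$ and $\delta<2n^{-\alpha}$. So for large $S$,

$$
\Gamma\ge2-O_\alpha\big(S^{-(\alpha-1)/(4\alpha)}\big)-6Sn^{-\alpha}.
$$

The deterministic mechanism is classical: over-relaxing an iteration with eigenvalues in $[0,1)$ can double its rate, as in relaxed alternating projections [10]. In our setting $\nu\approx2$ also multiplies the noise by about $4$, while tuned SGD already sits close to its stability threshold. The proof shows that a small reduction of $\eta$ is enough to absorb this. Most of the noise is created early in the cycle and decays before the outer step.

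### 3.3 Which settings beat SGD

We now return to the qualitative question of [4].

**Theorem 3.** *Let $\gamma>0$ and $S\ge2$.*

*(a) If the spectrum is isotropic, no setting wins. Otherwise $(\nu,\eta_*)$ wins for all $\nu>1$ close enough to $1$, provided that $S$ is even, or $\eta_*L\le1+\rho_*$, or $\sigma_*\ge1/(2S-1)$.*

*(b) A winning setting has $\nu>1$ if $S$ is even, and $\nu<2$ if $S$ is odd. If $\eta L\le1$, it has $1<\nu<2$.*

*(c) Let $B=486$ and $D=1458$, and let the spectrum consist of $338$ copies of $3/5$ and one copy of $3/2$. For all sufficiently large odd $S$, no setting with $\nu\ge1$ wins, but some setting with $\nu<1$ does.*

The proof is in Appendix C. The even case of the strict improvement in (a) is Theorem 1 of [4], and we use the derivative computed there.

The picture is simplest at small batch size, where noise rather than curvature limits the learning rate.

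**Corollary 4.** *Suppose that $\gamma\operatorname{tr}\Lambda\ge2L$. For every $S\ge2$, a winning setting exists if and only if the spectrum is not isotropic. Every winning setting satisfies*

$$
1<\nu<2,\qquad\Gamma\le\min\Big\{G_S,\ 1+\frac{2(S-1)L}{\gamma\operatorname{tr}\Lambda}\Big\}.
$$

In this regime, if $L$ is comparable to $\bar\lambda$, a speedup bounded away from $1$ requires $S$ at least of order $\gamma n$. The scale of the cycle length in (4) is therefore necessary.

### 3.4 Multiple workers

The upper bounds also hold for LA-DiLoCo with $R$ workers, compared with tuned SGD at the same total batch size. Each worker then has noise strength $\gamma_R=R/B-1/D\ge R\gamma$, and the noise term in (1) is divided by $R$. In the expansion of $T^S-Q^{2S}$, a word with $j\ge1$ noise factors gets the coefficient $\gamma_R^j/R\ge\gamma^j$. All words have nonnegative entries, so the spectral radius cannot decrease. This comparison appears in [4] for near-isotropic data and in [6] for general random quadratics.

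## 4 Discussion

These results quantify the advantage found in [4]. Away from resonance, an outer learning rate gains at most a factor of two in rate, and long cycles approach that factor whenever $\bar\kappa$ is large. At resonance the gain can grow like the square root of the batch size.

The proofs of Theorem 1(a)–(c) use only that $T=Q^2+\eta^2N$, where $N$ is a fixed positive semidefinite matrix with $N\ge\gamma\boldsymbol\lambda\boldsymbol\lambda^\top$ entrywise. They therefore also cover the exact finite-dimensional recursion for noiseless online regression with Gaussian inputs, where $N=(\Lambda^2+\boldsymbol\lambda\boldsymbol\lambda^\top)/B$ and $\gamma=1/B$.

There are three main limitations. Our lower bounds are proved for (1) only, and the resonant example has a single outlying eigenvalue, for which finite-size terms would change the constant. The error terms in Theorem 2 are not optimized. Finally, we treat only infinite-time rates, without momentum.

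## Appendix A. Upper bounds on the speedup

We write $\preceq$ for the semidefinite order, and $\le$ between vectors or matrices for the entrywise order. We use two standard results.

- **Löwner–Heinz** [11, Chapter V]. If $0\preceq X\preceq Y$, then $X^{1/S}\preceq Y^{1/S}$.
- **Perron–Frobenius.** If $M$ has positive entries, then $\rho(M)$ is a simple eigenvalue with a positive eigenvector, and no other eigenvalue has one. If $Mv\le cv$ for a positive vector $v$, then $\rho(M)\le c$.

The matrices $T$, $T^S-Q^{2S}$ and $\hat T$ are symmetric with positive entries, and $T\succeq0$. Define

$$
\psi_\nu(x,t)=(1-\nu)^2+2\nu(1-\nu)x+\nu^2t .
$$

Direct expansion gives

$$
\hat T=\psi_\nu(Q^S,T^S),\qquad T(c\eta)=\psi_c(Q,T). \tag{5}
$$

### A.1 Tuned SGD

The function $\rho(T(\eta))$ is continuous, equals $1$ at $\eta=0$, is below $1$ for small $\eta>0$, and diverges as $\eta\to\infty$. So a minimizer $\eta_*>0$ exists. Let $u$ be the positive unit eigenvector of $T(\eta_*)$, and write $\langle M\rangle=u^\top Mu$. Then

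$$
\langle T(\eta)\rangle=1-2m_1\eta+m_2\eta^2,\qquad m_1=\langle\Lambda\rangle,\qquad m_2=\langle\Lambda^2\rangle+\gamma(u^\top\boldsymbol\lambda)^2>m_1^2 .
$$

The top eigenvalue is simple, so its derivative at $\eta_*$ equals the derivative of this quadratic. That derivative vanishes, and hence

$$
\eta_*=m_1/m_2,\qquad\rho_*=1-\eta_*m_1. \tag{6}
$$

In particular $\rho(T(\eta))\ge\rho_*+m_2(\eta-\eta_*)^2$, so the minimizer is unique.

The eigenvalue equation reads $(\rho_*-(1-\eta_*\lambda_i)^2)u_i=\gamma\eta_*^2\lambda_i\,\boldsymbol\lambda^\top u>0$. It gives

$$
|1-\eta_*\lambda_i|<\sqrt{\rho_*},\qquad\sum_i\frac{\gamma\eta_*^2\lambda_i^2}{\rho_*-(1-\eta_*\lambda_i)^2}=1. \tag{7}
$$

Testing $T(\eta)$ on $\mathbf 1/\sqrt n$ gives $\rho(T(\eta))\ge1-2\eta\bar\lambda+\eta^2\bar\lambda^2(1+\gamma n)$. Therefore

$$
\rho(T(\eta))<1\quad\Longrightarrow\quad\eta\bar\lambda(1+\gamma n)<2. \tag{8}
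$$

**Lemma 5.** *For all $\nu$ and $\eta$, we have $\psi_\nu(\langle Q\rangle^S,\langle T\rangle^S)\ge\rho_*^S$.*

*Proof.* Let $H_1,\dots,H_S$ be independent real random variables with mean $m_1$ and second moment $m_2$. Put

$$
W=1-\nu+\nu\prod_j(1-\eta H_j),\qquad Y=\prod_j(1-\eta_*H_j).
$$

Then $\mathbb EW^2=\psi_\nu(\langle Q\rangle^S,\langle T\rangle^S)$. By (6), $\mathbb E(1-\eta_*H_j)=\rho_*$ and $\mathbb E[H_j(1-\eta_*H_j)]=0$. Hence $\mathbb E[WY]=\mathbb EY^2=\rho_*^S$. The Cauchy–Schwarz inequality gives $\mathbb EW^2\ge\rho_*^S$. ∎

### A.2 From a cycle to a single step

Set

$$
c_0=\frac{\sigma^2-(\nu-1)^2}{\nu^2},\qquad c_1=\frac{2(\nu-1)}{\nu},\qquad h(x)=(c_0+c_1x^S)^{1/S},
$$

where $h$ is defined wherever the radicand is nonnegative. By (5), the inequality $\hat T\preceq\sigma^2I$ says that $0\preceq T^S\preceq c_0I+c_1Q^S$. So every $q_i$ lies in the domain of $h$, and Löwner–Heinz gives

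$$
T\preceq h(Q). \tag{9}
$$

Where $h>0$, differentiation gives

$$
h''(x)=(S-1)\,c_0c_1\,x^{S-2}\,h(x)^{1-2S}. \tag{10}
$$

The diagonal entries of (1) give

$$
|1-\nu+\nu q_i^S|\le\sigma. \tag{11}
$$

**Lemma 6.** *A setting does not win in any of the following cases:*

*(i) the spectrum is isotropic;*

*(ii) $\nu\le1$, and either $S$ is even or $Q\succeq0$;*

*(iii) $|\nu-1|\ge\sigma$, and either $S$ is odd or $Q\succeq0$.*

*Proof.* By Lemma 5 it suffices to show that $\sigma^2\ge\psi_\nu(\langle Q\rangle^S,\langle T\rangle^S)$.

In case (i), $u\propto\mathbf 1$ is an eigenvector of both $Q$ and $T$. So the right side equals $\langle\hat T\rangle\le\sigma^2$.

In case (ii), the coefficients of $\psi_\nu$ are nonnegative. Jensen's inequality gives $\langle Q\rangle^S\le\langle Q^S\rangle$ and $\langle T\rangle^S\le\langle T^S\rangle$. So the right side is at most $\langle\hat T\rangle$.

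In case (iii), $c_0\le0$ and $c_1\ne0$. Let $\mathcal I$ be the domain of $h$ if $S$ is odd, and its intersection with $[0,\infty)$ otherwise. This is an interval containing every $q_i$. In its interior $c_1x^S>-c_0\ge0$, so $h$ is concave on $\mathcal I$ by (10). Now (9) and Jensen's inequality give

$$
\langle T\rangle\le\langle h(Q)\rangle\le h(\langle Q\rangle).
$$

Raising this to the power $S$ gives the required inequality. ∎

### A.3 Proof of Theorem 1(a)–(c)

All three bounds are trivial for a setting that does not win, so assume $\sigma<\sigma_*<1$. For $C\ge1$, Bernoulli's inequality gives

$$
\sigma^{-1}-1\le C(\sigma_*^{-1}-1)\quad\Longrightarrow\quad\sigma^{-1}\le\sigma_*^{-C}\quad\Longrightarrow\quad\Gamma\le C. \tag{12}
$$

If $\nu\ge1$, define $a\in(0,1)$ by $a^S=(\sigma+\nu-1)/\nu$. Then $q_i^S\le a^S$ by (11). Also $c_1\ge0$ and $c_0+c_1a^S=a^{2S}$. So (9) gives

$$
\sigma_*\le\rho(T)^{S/2}\le a^S=\frac{\sigma+\nu-1}{\nu}<1. \tag{13}
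$$

**Case 1: $\nu\ge1$, and either $S$ is odd or $Q\succeq0$.**

Lemma 6(iii) gives $\nu-1<\sigma$. Define $y\in(0,1]$ and a function $f$ by

$$
y^S=\frac{\sigma-\nu+1}{\sigma+\nu-1},\qquad f(x)=\big(y^S+(1-y^S)x^S\big)^{1/S}.
$$

Then $h(ax)=a^2f(x)$ and

$$
\sigma^{-1}-1=\frac{2}{1+y^S}(a^{-S}-1). \tag{14}
$$

By (11), the points $q_i/a$ lie in $[-y,1]$.

Suppose that, for some $C\ge1$, we can find $\phi\in[0,1]$ with

$$
1+\phi\le C(1+y^S),\qquad f(x)\le\phi+(1-\phi)x\ \text{ at every }x=q_i/a. \tag{15}
$$

Then (9) gives $T\preceq a^2\phi I+a(1-\phi)Q$. Insert this into (5) with $c=2/(2-a(1-\phi))$. The coefficient of $Q$ cancels, leaving

$$
T(c\eta)\preceq\Big(\frac{a(1+\phi)}{2-a(1-\phi)}\Big)^2I .
$$

Hence $\rho_*^{-1/2}-1\ge\frac{2}{1+\phi}(a^{-1}-1)$. The function $\xi\mapsto(1+\xi)^S-1$ is increasing and convex on $[0,\infty)$ and vanishes at $0$. Since $2/(1+\phi)\ge1$, it follows that

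$$
\sigma_*^{-1}-1\ge\frac{2}{1+\phi}(a^{-S}-1).
$$

With (14) and (15), this is the hypothesis of (12). It remains to establish (15) for each of the three constants.

*The constants $G_S$ and $C_S$.* Let $C=G_S$ if $Q\succeq0$. Otherwise $S$ is odd, and we let $C=C_S\ge G_S$. Define $\phi$ by $1+\phi=\min\{2,C(1+y^S)\}$. If $\phi=1$, then (15) holds because $f\le1$ at all the points $q_i/a$. So assume $1+\phi=C(1+y^S)$.

The definition of $G_S$ gives $\phi\ge y$. On $[0,1]$ the function $f$ is convex by (10), so there

$$
f(x)\le y+(1-y)x\le\phi+(1-\phi)x .
$$

Negative points occur only for odd $S$. Let $x=-p$ with $0<p\le y$, and put $t=f(-p)\le1$. Then

$$
t^S-p^{2S}=(y^S-p^S)(1+p^S)\ge0,\qquad1+2p^S+t^S=(1+p^S)(1+y^S).
$$

So $(p,t)$ is admissible in the definition of $C_S$, which gives

$$
1+2p+t\le C_S(1+y^S)(1+p)=(1+\phi)(1+p).
$$

This is $t\le\phi-(1-\phi)p$, as required.

*The constant $2-\theta$, where $\eta L\le1$ and $\theta=(1-\eta L)^{S-1}$.* Here every $x=q_i/a$ lies in $[1-\eta L,1]$, and

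$$
f'(x)=(1-y^S)\big(x/f(x)\big)^{S-1}\ge(1-y^S)\theta .
$$

Convexity and $f(1)=1$ give $f(x)\le1-(1-y^S)\theta(1-x)$. Take $\phi=1-(1-y^S)\theta$. Then $1+\phi=2-\theta+\theta y^S\le(2-\theta)(1+y^S)$, so (15) holds.

All constants used in this case are at most $2$, and $C_S>2$ for even $S$. This proves (a)–(c) in Case 1.

**Case 2: $\nu\ge1$, $S$ is even, and some $q_j<0$.**

Only (a) has to be proved. Since $|q_j|\le a<1$,

$$
T_{jj}=q_j^2+\gamma(1+|q_j|)^2\ge(1+4\gamma)q_j^2 .
$$

The entries of $T$ are nonnegative, so $(T^S)_{jj}\ge(T_{jj})^S\ge Jq_j^{2S}$, where $J=(1+4\gamma)^S$. With $\xi=\nu q_j^S$ we obtain

$$
\sigma^2\ge\hat T_{jj}\ge(\nu-1)^2-2(\nu-1)\xi+J\xi^2\ge(\nu-1)^2(1-J^{-1}).
$$

Thus $\sigma+\nu-1\le C_S\sigma$. By (13),

$$
\sigma_*^{-1}-1\ge\frac{1-\sigma}{\sigma+\nu-1}\ge\frac{\sigma^{-1}-1}{C_S},
$$

and (12) applies.

**Case 3: $\nu<1$.**

Put $\tau=1-\nu$. By Lemma 6, $S$ is odd, $\eta L>1$, and $\tau<\sigma$. So $c_0>0>c_1$.

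Define $b>0$ by $b^S=(\sigma+\tau)/\nu$. Then $q_i\ge-b$ by (11), and $h(-b)=b^2$. By (5) and (9),

$$
T(\nu\eta)\preceq\Psi(Q),\qquad\Psi(x)=\psi_\nu(x,h(x)).
$$

The three coefficients of $\psi_\nu$ are nonnegative and sum to $1$. So for $x\ge0$ in the domain of $h$, Jensen's inequality gives

$$
\Psi(x)^S\le\psi_\nu(x^S,h(x)^S)=\sigma^2 .
$$

On $[-b,0]$ the function $\Psi$ is convex by (10), and $\Psi(-b)=(\nu b-\tau)^2$. Therefore

$$
\sigma_*\le\max\{\sigma,\ |\nu b-\tau|^S\}.
$$

Since $\sigma<\sigma_*$, the second term attains the maximum, and $|\nu b-\tau|>\sigma>\tau$. This forces $\nu b-\tau>\sigma=\nu b^S-\tau$, so $b<1$. Hence

$$
0<\nu b-\tau\le(1-2\tau)b\le(1-\tau)^2b .
$$

Using $S\ge3$, we get

$$
\sigma_*\le(1-\tau)^{2S-1}(\sigma+\tau)\le\frac{\sigma+\tau}{1+5\tau}\le\max\Big\{\sigma,\frac{2\sigma}{1+5\sigma}\Big\}.
$$

The last step holds because the fraction is monotone in $\tau\in[0,\sigma]$. Thus $\sigma_*\le2\sigma/(1+5\sigma)$, which implies (2).

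By the AM–GM inequality, $1+5\sigma\ge4(5\sigma/27)^{1/4}\ge2\sigma^{1/4}$. So $\sigma_*\le\sigma^{3/4}$, and $\Gamma\le4/3=G_3\le C_S$. ∎

In Case 3 the function $h$ is decreasing, so (9) also gives $\rho(T)\le b^2<1$. Together with (13), this shows that

$$
\text{every winning setting has }\rho(T(\eta))<1. \tag{16}
$$

## Appendix B. Lower bounds on the speedup

### B.1 Sharpness in Theorem 1

**Lemma 7.** *Let the spectrum consist of $m\ge1$ eigenvalues equal to $1$ and a fixed positive number of eigenvalues equal to $\mu$. Fix $\gamma,\nu,\eta>0$, and put $q=1-\eta$ and $t=q^2+\gamma m\eta^2$. If $\psi_\nu(q^S,t^S)<1$, then*

$$
\liminf_{\mu\to0}\Gamma\ \ge\ \frac{\nu\eta(1+\gamma m)}{2}=\frac{\nu(1-2q+t)}{2(1-q)}.
$$

*Proof.* Split $\hat T$ into blocks according to the two eigenvalues. As $\mu\to0$:

- The block of the unit eigenvalues tends to a positive matrix with eigenvector $\mathbf 1$ and spectral radius $\psi_\nu(q^S,t^S)<1$.
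- The other diagonal block is $(1-2\nu S\eta\mu)I+O(\mu^2)$.
- The off-diagonal blocks are $O(\mu)$.

Taking a Schur complement gives $\sigma^2=1-2\nu S\eta\mu+O(\mu^2)$.

For SGD, test $T(\eta_*)$ on the indicator vector of the unit eigenvalues. This gives $(1-\eta_*)^2+\gamma m\eta_*^2<1$, so $\eta_*<2/(1+\gamma m)$. By (7), $\rho_*>(1-\eta_*\mu)^2$. Hence

$$
-\log\sigma_*^2\le\frac{4S\mu}{1+\gamma m}+O(\mu^2).
$$

Dividing the two estimates proves the lemma. ∎

**Odd $S$.** Let $(p,t_0)$ attain the maximum that defines $C_S$. Take $\eta=1+p$ and

$$
m=\max\Big\{1,\Big\lceil\frac{t_0-p^2}{\gamma(1+p)^2}\Big\rceil\Big\}.
$$

Then $q=-p$ and $|t-t_0|\le4\gamma$. The hypothesis of Lemma 7 reads $\nu<2(1+p^S)/(1+2p^S+t^S)$. Letting $\nu$ increase to this value gives

$$
\sup\Gamma\ge\frac{(1+p^S)(1+2p+t)}{(1+p)(1+2p^S+t^S)}.
$$

The right side tends to $C_S$ as $\gamma\to0$.

**The constraint $\eta L\le1$.** Use the same construction with $p=0$ and with $t_0$ the maximizer in $G_S$. It works for either parity and has $\eta L=1$.

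**Even $S$.** Fix $\chi>1$ and set

$$
J=(1+4\chi^2\gamma)^S,\quad\omega=\sqrt{1-J^{-1}},\quad p=(1-\omega)^{1/S},\quad m=1,\quad\eta=1+p,\quad\nu=1+\omega^{-1}.
$$

As $\gamma\to0$ we have $p\to1$, so we may assume $p>1/\chi$. Then

$$
t=p^2+\gamma(1+p)^2\le p^2+4\gamma<p^2(1+4\chi^2\gamma).
$$

Also $\nu p^S=(\nu-1)/J$. Therefore

$$
\psi_\nu(p^S,t^S)<(\nu-1)^2-2(\nu-1)\nu p^S+J\nu^2p^{2S}=(\nu-1)^2(1-J^{-1})=1 .
$$

Lemma 7 gives $\sup\Gamma\ge\nu\eta/2\ge\nu/\chi$.

The function $\gamma\mapsto1-(1+4\gamma)^{-S}$ is concave and vanishes at $0$. Hence $\omega\le\chi\sqrt{1-(1+4\gamma)^{-S}}$, and $\nu\ge C_S/\chi$. So $\sup\Gamma\ge C_S/\chi^2$ for all small $\gamma$. Since $\chi>1$ was arbitrary, this completes the proof of Theorem 1. ∎

### B.2 Proof of Theorem 2

We construct a positive test vector for $\hat T$. The noise is controlled through the Volterra equation for SGD and the mass of its kernel, as in [8, 9].

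Write $k=1-\epsilon$, $x_i^*=\eta_*\lambda_i$ and $x_i=\eta\lambda_i=kx_i^*$. In this notation (7) reads

$$
\delta<x_i^*<2-\delta,\qquad\sum_i\frac{\gamma(x_i^*)^2}{(x_i^*-\delta)(2-\delta-x_i^*)}=1. \tag{17}
$$

**Step 1: the noise kernel has mass at most $1-\epsilon$.** Since $a=1-k^2\delta$, the range in (17) gives

$$
\begin{aligned}
a-q_i&=k(x_i^*-k\delta)\ \ge\ \max\{k(x_i^*-\delta),\ \epsilon x_i\},\\
a+q_i&\ge2-k(\delta+x_i^*)\ \ge\ \max\{2-\delta-x_i^*,\ 2\epsilon\}.
\end{aligned} \tag{18}
$$

In particular $|q_i|<a$. Put $\pi_i=\gamma x_i^2/(a^2-q_i^2)$. By (17) and (18),

$$
K:=\sum_i\pi_i\le k .
$$

Both numbers $a\pm q_i$ are at least $\epsilon x_i$, and one of them is at least $a$. So $a^2-q_i^2\ge a\epsilon x_i$. Also $a\ge1-k^2\ge\epsilon$. With $A_i=q_i^2/a^2$, these facts give

$$
\pi_i\le\frac{\gamma x_i}{\epsilon^2},\qquad\frac{\pi_i}{1-A_i}=\frac{\gamma a^2x_i^2}{(a^2-q_i^2)^2}\le\frac{\gamma}{\epsilon^2}. \tag{19}
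$$

**Step 2: little noise survives a cycle.** Define

$$
A=\operatorname{diag}(A_i),\qquad w_i=\frac{\sqrt\gamma\,x_i}{a},\qquad U=\frac{T}{a^2}=A+ww^\top,\qquad v=(I-A)^{-1}w .
$$

The vector $v$ is positive and $w_iv_i=\pi_i$. Hence $Uv=v-(1-K)w\le v$. Since $U$ has nonnegative entries, the sequence $\ell_j=w^\top U^jv$ is nonnegative and nonincreasing.

Iterating $U=A+ww^\top$ gives

$$
U^jv=A^jv+\sum_{r<j}\ell_r\,A^{j-1-r}w. \tag{20}
$$

Multiply by $w^\top$, sum over $j<S$, and use $\sum_{j\ge0}w^\top A^jw=K$. With (19) this gives

$$
(1-K)\sum_{j<S}\ell_j\le\sum_i\pi_i\min\Big\{S,\frac1{1-A_i}\Big\}\le\frac{\gamma n_S}{\epsilon^2}.
$$

So the average $\zeta=S^{-1}\sum_{j<S}\ell_j$ satisfies

$$
\zeta+\frac1{S\epsilon^3}\le\frac{1+\gamma n_S}{S\epsilon^3}=\epsilon. \tag{21}
$$

Now take $j=S$ in (20). The sequence $\ell_r$ is nonincreasing in $r$, while $A_i^{S-1-r}$ is nondecreasing. Chebyshev's sum inequality therefore gives

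$$
\big((U^S-A^S)v\big)_i\le\zeta w_i\sum_{r<S}A_i^r=\zeta(1-A_i^S)v_i. \tag{22}
$$

**Step 3: the outer step.** Put $z_i=(q_i/a)^S\in(-1,1)$, so that $A_i^S=z_i^2$. If $q_i<0$, then $|q_i|/a\le1-\epsilon$ by (18). So in all cases

$$
z_i\ge-(1-\epsilon)^S\ge-\frac1{S\epsilon}\ge-\frac1{S\epsilon^3}.
$$

With (21) this gives $(1-\zeta)z_i+\epsilon-\zeta\ge0$, that is, $\zeta(1+z_i)\le z_i+\epsilon$.

Our choice of $\nu$ gives $1-\nu+\nu q_i^S=\nu a^S(z_i-k/2)$. By (1) and (22),

$$
\frac{(\hat Tv)_i}{\nu^2a^{2S}v_i}\le\Big(z_i-\frac k2\Big)^2+(1-z_i)(z_i+\epsilon)=\frac{(1+\epsilon)^2}{4}.
$$

By Perron–Frobenius, $\sigma\le(1+\epsilon)a^S/(2-ka^S)$. This rearranges to the first inequality in (3).

**Step 4: the speedup.** We have $a^{-S}-1\ge Sk^2\delta$. So $\sigma^{-1}\ge1+X$, where $X=2Sk^2\delta/(1+\epsilon)\le2S\delta$. Use $\log(1+X)\ge X/(1+X/2)$ and $-\log\sigma_*\le S\delta/(1-\delta)$. Since $S\ge2$,

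$$
\Gamma\ge\frac{2(1-\epsilon)^3(1-\delta)}{1+S\delta}\ge2(1-3\epsilon-\delta-S\delta)\ge2-6\epsilon-3S\delta .
$$

Finally, $n_S\le n$ gives $\epsilon\le E^{-1/4}$. The bound $\delta<\eta_*\mu$ and (8) give $S\delta<2E/\bar\kappa$. This proves (4). ∎

## Appendix C. Winning settings

### C.1 Proof of Theorem 3

**(a)** The isotropic case is Lemma 6(i). Otherwise fix $\eta=\eta_*$. At $\nu=1$ the matrix $\hat T=T^S$ has a simple top eigenvalue with eigenvector $u$. By (6), $\langle Q\rangle=\rho_*$. Therefore

$$
\partial_\nu\rho(\hat T)\big|_{\nu=1}=2\big(\rho_*^S-\langle Q^S\rangle\big)=-2\rho_*^S\sum_iu_i^2\,g(q_i/\rho_*), \tag{23}
$$

where $g(z)=z^S-1-S(z-1)$.

We have $g(1)=0$. For $z\ne1$ we have $g(z)>0$ if $z\ge0$ or $S$ is even. For odd $S$ and $y>0$,

$$
g(-y)=Sy+S-1-y^S .
$$

This is positive if $y\le1$, and also if $1<y^S<2S-1$.

If $\eta_*L\le1+\rho_*$, then $q_i/\rho_*\ge-1$ for all $i$. If $\sigma_*\ge1/(2S-1)$, then (7) gives $|q_i/\rho_*|^S<1/\sigma_*\le2S-1$. So under each of the three hypotheses, every term of the sum in (23) is nonnegative, and a term vanishes only if $q_i=\rho_*$. The $q_i$ are not all equal, so the derivative is negative.

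**(b)** A winning setting has $\sigma<1$. The claims follow from Lemma 6(ii) and (iii).

**(c)** Here $\gamma=1/729$. At $\eta=1$ the values of $q_i$ are $2/5$ and $-1/2$. Consider the vector with entries $45/13$ on the first $338$ coordinates and $18$ on the last. Direct substitution shows that it is an eigenvector of $T(1)$ with eigenvalue $1/3$.

After normalization, its squared entries have total weight $25/27$ on the first group and $2/27$ on the last coordinate. Its Rayleigh quotient for $T(\eta)$ is $\frac13+\frac23(\eta-1)^2$. Hence $\eta_*=1$, $\rho_*=1/3$, and

$$
\rho(T(\eta))\ge\tfrac13+\tfrac23(\eta-1)^2. \tag{24}
$$

For large odd $S$ we have, at $\eta=1$,

$$
\langle Q^S\rangle=\tfrac{25}{27}\big(\tfrac25\big)^S-\tfrac2{27}\big(\tfrac12\big)^S<0 .
$$

So the derivative (23) is positive, and some $\nu<1$ wins.

Now suppose that settings $(\nu_S,\eta_S)$ with $\nu_S\ge1$ win for infinitely many odd $S$. Lemma 6(iii) gives $\nu_S-1<\sigma$. Then (13) gives

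$$
\rho(T(\eta_S))^{S/2}<2\sigma<2\cdot3^{-S/2}.
$$

By (24), $\eta_S\to1$. So the positive unit eigenvector $u_S$ of $T(\eta_S)$ tends to $u$, and the two values of $q_i$ tend to $2/5$ and $-1/2$. Consequently $u_S^\top Q^Su_S<0$ for large odd $S$ in this sequence. Since $\nu_S(1-\nu_S)\le0$, equation (5) gives

$$
\sigma^2\ge u_S^\top\hat Tu_S\ge\nu_S^2\,\rho(T(\eta_S))^S\ge\sigma_*^2 .
$$

This contradicts the assumption that the setting wins. ∎

### C.2 Proof of Corollary 4

By (8) and the hypothesis, $\rho(T(\eta))<1$ implies

$$
\eta L<\frac{2L}{\gamma\operatorname{tr}\Lambda}\le1 .
$$

This applies to $\eta_*$, so Theorem 3(a) gives the first claim. By (16) it also applies to every winning setting. Theorem 3(b) then gives $1<\nu<2$. The bound on $\Gamma$ follows from Theorem 1(b) and $(1-\eta L)^{S-1}\ge1-(S-1)\eta L$. ∎
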